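\documentclass{scrartcl}
\usepackage[margin=1.2in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\Op{\mathcal{O}_p}
\def\cA{\mathcal{A}}
\def\eps{\varepsilon}
\def\id{\mathrm{id}}
\DeclareMathOperator{\Skew}{Skew}

\title{Deep orthogonal nonlinear networks generalize independently of depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent on a product of orthogonal matrices is known to behave as if there were a single matrix.
We study what happens when a smooth activation of strength $\eps$ separates the $L$ layers, at fixed width and from a Haar initialization.
In the whole range $1/L\ll\eps\ll1/\sqrt L$ the architecture can overfit, but gradient descent has an implicit bias: the map it learns is smooth, with bounds that do not depend on $L$.
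We prove that, with early stopping, a network of width $d+1$ comes within any given tolerance of the Bayes risk, for every bounded regression problem on the unit sphere of $\bbR^d$.
The sample size and the step size do not depend on the depth, and neither does the number of steps when $\eps^2L$ is fixed.
\end{abstract}

\section{Introduction}

Among the many functions that a very deep network can fit to a training set, which one does gradient descent find, and does it predict well?

Ablin~\cite{ablin} answered this question for networks with orthogonal weights and no activation: the product of the weights follows the trajectory of a single layer, whatever the depth.
In that model, however, depth adds no capacity, so there is nothing for an implicit bias to control.

Here we insert an activation between the orthogonal layers.
It is a perturbation of size $\eps$ of the identity, as in the \emph{shaped} networks that are used at large depth~\cite{martens,li}.
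The width is fixed, and depth is the only source of overparametrization.
The capacity now diverges with $\eps L$.
Generalization bounds that multiply the Lipschitz constants of the layers~\cite{bartlett} grow exponentially in $\eps L$.

Networks trained by gradient descent are known to approach the Bayes risk when they are wide~\cite{ji,drews}.
At fixed width, Lee et al.~\cite{lee} obtain kernel regression in the limit of infinite depth, from an initialization built to simulate a wide two-layer network.
For residual networks, the training loss is known to converge under conditions on the width or on the initial loss~\cite{barboni,marion}, and the infinite-depth limit is known over a bounded training horizon~\cite{chizat}.

We prove two estimates, each valid for all weights in a large ball around a random initialization.
The first bounds every derivative of the network by a function of the distance to the initialization (Theorem~\ref{th:smooth}).
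The second shows that the gradient cannot be small while a smooth gradient deformation of the outputs would reduce the loss (Theorem~\ref{th:gradient}).
Both rest on the mechanism of~\cite{ablin}: rotations can be pulled out of the network, now up to commutators.
Both involve the same length, $\eps^{-2}L^{-3/2}$, so that depth cancels when they are combined.

The outcome is Theorem~\ref{th:bayes}: \textbf{a deep orthogonal network of width $d+1$, trained by gradient descent and stopped early, learns any bounded regression function from a number of samples that does not depend on its depth}.
To our knowledge, no such guarantee was available for a feedforward network of fixed width with Haar or Gaussian layers.
The proof does not linearize the network in its weights, and it also covers tasks that require a nonlinear change of order one (Corollary~\ref{cor:flow}).

The closest work in method is that of Gassiat and Suciu~\cite{gassiat}.
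They show that gradient flow from a Brownian initialization solves a finite-dimensional control problem when the system is step-2 nilpotent.
We owe them the idea that a rough initialization keeps the gradient above the inverse of the distance travelled, and that this is enough to conclude.
Bounds of that form go back to the continuation method of Chitour and Sussmann~\cite{chitour}.

\section{Background on the orthogonal manifold and the sphere}

Let $p\geq3$, let $\Op$ be the orthogonal group and $S$ the unit sphere of $\bbR^p$.
We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tuples of matrices, and $\Skew(A)=\frac12(A-A^\top)$.
For a function $\mathcal L$ on $\Op^L$, Riemannian gradient descent~\cite{absil} with step $\eta$ performs the simultaneous updates
\begin{equation}\label{eq:rgd}
W_l\leftarrow\exp\left(-\eta\Skew(\nabla_l\mathcal L\,W_l^\top)\right)W_l .
\end{equation}
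Each step follows a geodesic.
The algorithm commutes with multiplying each $W_l$ on both sides by fixed orthogonal matrices.

The letters $c,C$ denote positive constants that may change from line to line.
They may depend on $p$, on the activation and on the order $k$ below, but never on $\eps$, on the depth or on the sample size.

\paragraph{Maps of the sphere}
We often write composition as a product.
A map $w:S\to\bbR^p$ is extended by $w(x)=|x|\,w(x/|x|)$, and we set $\|w\|_k=\max_{j\leq k}\sup_S\|D^jw\|_{\mathrm{op}}$.
This norm is unchanged when $w$ is composed on either side with an orthogonal matrix.

Let $k\geq1$ and let $g:S\to S$ satisfy $a=\|g-\id\|_k\leq c$.
Then $g$ is a diffeomorphism, and the chain rule gives
\begin{equation}\label{eq:calculus}
\|w\circ g\|_k\leq(1+Ca)\|w\|_k,\quad
\|w\circ g-w\|_k\leq Ca\|w\|_{k+1},\quad
\|g^{-1}-\id\|_k\leq Ca .
\end{equation}
The first inequality yields $1+\|Gg-\id\|_k\leq(1+Ca)(1+\|G-\id\|_k)$ for any $G$.
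Hence, if $G$ is a product of any number of such maps $E_i$,
\begin{equation}\label{eq:product}
\|G-\id\|_k+\|G^{-1}-\id\|_k\leq\exp\Big(C\sum_i\|E_i-\id\|_k\Big)-1 .
\end{equation}

\paragraph{Vector fields}
All vector fields are tangent to $S$, and $\nabla\chi$ is the spherical gradient of $\chi:S\to\bbR$.
The flow of a field $w$ is $e^{tw}$.
Its pushforward by $g$ is $g_*w=(Dg\,w)\circ g^{-1}$, so that $ge^{tw}g^{-1}=e^{tg_*w}$.
A skew-symmetric matrix $B$ is identified with the field $x\mapsto Bx$.
With $\cA_Bw(x)=Dw(x)Bx-Bw(x)$, a direct computation gives
\begin{equation}\label{eq:push}
g_*B=B+\big(\cA_B(g-\id)\big)\circ g^{-1},\qquad
\tfrac{d}{dt}\big|_{t=0}(e^{tB})_*w=-\cA_Bw .
\end{equation}

\paragraph{Two classical facts}
Given $k$, let $H$ be a Hilbertian Sobolev space of maps $S\to\bbR^p$, of order large enough to embed in $C^{k+1}$.
If $w:\bbR^p\to\bbR^p$ is smooth with compact support, then $z\mapsto w\circ z$ is bounded and Lipschitz on bounded subsets of $H$, with constants controlled by finitely many derivatives of $w$~\cite[Chapter~13]{taylor}.

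If $Y_0=0,Y_1,\dots,Y_N$ is a martingale in a Hilbert space, with increments of norm at most $\gamma$, then~\cite[Theorem~3.5]{pinelis}
\begin{equation}\label{eq:pinelis}
\bbP\big(\max_j\|Y_j\|\geq t\big)\leq2\exp\big(-t^2/(2N\gamma^2)\big).
\end{equation}

\section{Deep orthogonal nonlinear networks}

We number the layers from the output.
The network with weights $W=(W_1,\dots,W_L)\in\Op^L$ is the map of the sphere
$$
f_W=W_1\circ\sigma\circ W_2\circ\dots\circ\sigma\circ W_L,\qquad
\sigma(x)=\frac{x+\eps\varphi(x+b)}{|x+\eps\varphi(x+b)|}.
$$
Here $\varphi:\bbR\to\bbR$ is smooth and acts entrywise, and $b\in\bbR^p$ is a fixed vector of shifts.
Thus $\sigma$ is an entrywise activation followed by a normalization.
We set
$$
\beta=\eps^2L,\qquad \rho=\frac1{\beta\sqrt L}=\eps^{-2}L^{-3/2},
$$
and assume throughout that $\eps\leq c$ and $\beta\leq1$.

\paragraph{Activation}
In every $C^k$ we have $\sigma^{\pm1}=\id\pm\eps v+O(\eps^2)$, where
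$$
v=\nabla\Phi,\qquad\Phi(x)=\sum_{i=1}^p\int_0^{x_i}\varphi(t+b_i)\,dt .
$$
We assume that \emph{$\Phi$ has a nonzero spherical harmonic component in every degree $j\geq1$}.
The harmonics of each degree form an irreducible representation of $\Op$, and these representations are inequivalent.
So the constants and the functions $\Phi\circ Q$, $Q\in\Op$, span a dense subspace of $C^2(S)$.

The assumption holds for almost every $b$ whenever $\varphi$ is analytic and some derivative $\varphi^{(i)}$ is integrable and not identically zero.
This covers $\tanh$, softplus and GELU.
Indeed, the component of degree $j$ is analytic in $b$.
If it vanished identically, its derivative in $b_1$ would give $\int_{-1}^1\varphi(t+b_1)\omega_j(t)\,dt=0$ for all $b_1$, where $\omega_j$ is the $j$-th Gegenbauer polynomial times its weight.
Differentiate $i$ times and take Fourier transforms.
Since $\hat\omega_j$ is entire and nonzero, we would get $\varphi^{(i)}=0$.

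\paragraph{Initialization}
The matrices $W^0_1,\dots,W^0_{L-1}$ are independent and Haar distributed, and $W_L^0$ is chosen so that $W_1^0\cdots W_L^0=I$.
Let $Q_l=W^0_1\cdots W^0_l$.
Then $Q_0=Q_L=I$, and $Q_1,\dots,Q_{L-1}$ are independent and Haar distributed.
Define
$$
U_l=Q_{l-1}W_lQ_l^\top,\qquad\sigma_l=Q_l\sigma Q_l^\top,\qquad v_l=(Q_l)_*v=\nabla(\Phi\circ Q_l^\top).
$$
The fields $v_1,\dots,v_{L-1}$ are independent.
They are centered, because the Haar average of $\Phi\circ Q^\top$ is constant.
Moreover $|U_l-I|=|W_l-W_l^0|$, and
$$
f_W=g_{L-1}U_L,\qquad\text{where}\quad g_l=U_1\sigma_1\cdots U_l\sigma_l,\quad g_0=\id .
$$
We write $\Pi_l=U_1\cdots U_l$ for the linear counterpart of $g_l$.

\paragraph{Derivatives}
A loss is a function $\ell\geq0$ on the diffeomorphisms of $S$, smooth along smooth finite-dimensional families, such that $\partial_w\ell(f)=\frac d{dt}|_{t=0}\,\ell(e^{tw}f)$ is linear in the field $w$.
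It is \emph{$K$-regular} if $\ell(f)\leq K$ whenever $\|f-\id\|_1\leq\frac12$, and if at every $f$
$$
|\partial_w\ell|\leq K\|w\|_1,\qquad|\partial_{w'}\partial_w\ell|\leq K\|w\|_2\|w'\|_2 .
$$
For instance, $\frac1{2n}\sum_{i\leq n}|f(x_i)-z_i|^2$ is $5$-regular for every $n$, all $x_i\in S$ and all $|z_i|\leq2$.

Let $\psi=(\psi_1,\dots,\psi_L)$ be the skew-symmetric matrices such that $\psi_lU_l$ is the Riemannian gradient of $\ell(f_W)$ with respect to $U_l$.
Replacing every $U_l$ by $e^{B_l}U_l$ and telescoping turns $f_W$ into
\begin{equation}\label{eq:telescope}
e^{(g_0)_*B_1}\,e^{(g_1)_*B_2}\cdots e^{(g_{L-1})_*B_L}\,f_W .
\end{equation}
Therefore, for every skew-symmetric $B$,
\begin{equation}\label{eq:gradient}
\langle\psi_{l+1},B\rangle=P[(g_l)_*B],\qquad\text{where }P[w]=\partial_w\ell(f_W).
\end{equation}

\paragraph{Optimization}
As in~\cite{ablin}, we run~\eqref{eq:rgd} on $\mathcal L(W)=\frac1L\ell(f_W)$.
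One step is~\eqref{eq:telescope} with $B_l=-\frac\eta L\psi_l$.
When $\eps=0$, equation~\eqref{eq:gradient} shows that the $L$ fields $(g_{l-1})_*\psi_l$ coincide, and the step collapses to $e^{-\eta\psi_1}f_W$.
This is Ablin's theorem.
The next two sections measure how it fails when $\eps>0$.

\section{Networks near the initialization are smooth}

We cut the network into blocks of $N$ consecutive layers and put $h=\eps\sqrt N$.
Fix $k\geq1$.
For the first block, let
$$
\Psi_j=\sigma_1\cdots\sigma_j,\qquad a=\max_{j\leq N}\|\Psi_j-\id\|_{k+1},\qquad u=\sum_{j\leq N}|U_j-I| .
$$
The number $a$ depends only on the initialization, while $u$ measures the change of the weights.
The same definitions, and the next two lemmas, apply to any block after a shift of indices.

\begin{lemma}\label{lem:commute}
There is $c_0>0$ such that, if $a\leq c_0$ and $j\leq N$, then $g_j=G_j\Pi_j$, where $G_j$ is a product of maps $E_i$ to which~\eqref{eq:product} applies and $\sum_i\|E_i-\id\|_k\leq Ca(1+u)$.
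If also $u\leq1$, then $\|G_j-\Psi_j\|_k\leq Cau$.
\end{lemma}

\begin{proof}
Let $\Psi=\id+Z$ with $\|Z\|_{k+1}\leq a$, and let $U\in\Op$. Then
\begin{equation}\label{eq:commutator}
\|\Psi U-U\Psi\|_k=\|Z\circ U-UZ\|_k\leq Ca\,|U-I| .
\end{equation}
This follows from~\eqref{eq:calculus} when $|U-I|$ is small, and from the bound $2a$ otherwise.
Hence $\Psi U\Psi^{-1}=EU$ with $\|E-\id\|_k\leq Ca|U-I|$, which is small if $c_0$ is.
Apply this to each bracket of the identity
$$
g_j=(\Psi_0U_1\Psi_0^{-1})(\Psi_1U_2\Psi_1^{-1})\cdots(\Psi_{j-1}U_j\Psi_{j-1}^{-1})\,\Psi_j,\qquad\Psi_0=\id .
$$
Then move all the matrices $U_i$ to the right.
This conjugates the other factors by orthogonal matrices, which preserves their distance to the identity.
We obtain $G_j=E_1\cdots E_j\,(\Pi_j\Psi_j\Pi_j^\top)$ with $\sum_{i\leq j}\|E_i-\id\|_k\leq Cau$, which is the first claim.
The second follows from~\eqref{eq:calculus}, \eqref{eq:product} and~\eqref{eq:commutator}, since $|\Pi_j-I|\leq u$.
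\end{proof}

\begin{lemma}\label{lem:block}
If $c_0$ is small enough and $h\leq1$, then $\bbP(a>t)\leq2e^{-ct^2/h^2}$ for $0\leq t\leq c_0$.
Moreover, with probability at least $1-C\sqrt h$,
\begin{equation}\label{eq:firstorder}
\max_{j\leq N}\Big\|\Psi_j-\id-\eps\sum_{i\leq j}v_i\Big\|_k\leq h^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_j=\Psi_j^{-1}-\id$, and stop this process as soon as $\|Z_j\|_H>1$.
Since $\Psi_j^{-1}=\sigma_j^{-1}\Psi_{j-1}^{-1}$, up to the stopping time we have, in $H$,
$$
Z_j-Z_{j-1}=-\eps\,v_j\circ(\id+Z_{j-1})+O(\eps^2).
$$
The first term is a martingale increment of norm at most $C\eps$.
The remainders add up to at most $Ch^2$.
By~\eqref{eq:pinelis}, $\bbP(\max_j\|Z_j\|_H>t)\leq2e^{-ct^2/h^2}$ for $2Ch^2\leq t\leq1$.
For smaller $t$ the bound is trivial after decreasing $c$.
By~\eqref{eq:calculus}, $a\leq C\max_j\|Z_j\|_H$ when the right-hand side is small, which proves the first claim.

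Up to the stopping time, $Z_j+\eps\sum_{i\leq j}v_i$ is the sum of a term $O(h^2)$ and a martingale with increments of norm at most $C\eps\|Z_{j-1}\|_H$.
The stopped process satisfies $\bbE\|Z_j\|_H^2\leq Ch^2$.
By Doob's inequality, the expected maximal norm of this sum is at most $Ch^2$.
Finally, $\Psi_j-\id=-Z_j\circ\Psi_j=-Z_j+O(\|Z_j\|_H^2)$ in $C^k$.
Markov's inequality and the tail bound on $Z_j$ give~\eqref{eq:firstorder}.
\end{proof}

\begin{lemma}\label{lem:window}
Let $M,N\geq1$ be integers with $h\leq1$ and $Mh^2\leq2$.
With probability at least $1-Ce^{-cM}$, for all $W$ with $|W-W^0|^2\leq M/N$ and all $l\leq\min(MN,L-1)$,
$$
\|g_l-\Pi_l\|_k+\|g_l^{-1}-\Pi_l^\top\|_k\leq e^{CMh}-1 .
$$
\end{lemma}

\begin{proof}
Let $a_i,u_i$ be the quantities attached to the first $M$ blocks, truncated at layer $L-1$.
The $a_i$ are independent.
By Lemma~\ref{lem:block}, all are at most $c_0$, except with probability $2Me^{-c/h^2}\leq Ce^{-cM}$.
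The same lemma gives $\bbE\exp(c\min(a_i,c_0)^2/h^2)\leq e$.
So $\sum_ia_i^2\leq CMh^2$, except with a further probability $e^{-M}$.

On this event, take $W$ as in the statement.
Cauchy--Schwarz gives $\sum_iu_i^2\leq N|W-W^0|^2\leq M$, and then $\sum_ia_i(1+u_i)\leq CMh$.
Apply Lemma~\ref{lem:commute} in each block, move the orthogonal matrices to the right, and use~\eqref{eq:product}.
\end{proof}

It remains to adapt the length of the blocks to the distance from the initialization.

\begin{theorem}\label{th:smooth}
Let $k\geq1$ and $r_0\geq\beta$.
With probability at least $1-Ce^{-cr_0/\beta}$, for all $W\in\Op^L$,
$$
\boxed{\ \|f_W-W_1\cdots W_L\|_k\leq\exp\left(C\sqrt{r_0+|W-W^0|/\rho}\right)-1\ }
$$
and the same bound holds for $\|g_l-\Pi_l\|_k+\|g_l^{-1}-\Pi_l^\top\|_k$, for all $l<L$.
\end{theorem}

\begin{proof}
For each $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\leq(\eps L)^2$, take $N=\lfloor(\eps L)^2/r\rfloor$ and $M=\lceil L/N\rceil$.
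Then $1\leq N\leq L$, and
$$
h\leq1,\qquad Mh^2\leq2\beta,\qquad M\geq r/\beta,\qquad M/N\geq r^2\rho^2,\qquad Mh\leq\sqrt{8r}.
$$
Lemma~\ref{lem:window} gives the bound $e^{C\sqrt r}-1$ on the ball $|W-W^0|\leq r\rho$.
The failure probabilities add up to at most $Ce^{-cr_0/\beta}$.
For $r>(\eps L)^2$, the same bound holds for all $W$, by~\eqref{eq:product} and $\|\sigma_l-\id\|_k\leq C\eps$.
Given $W$, use the smallest $r$ whose ball contains it.
The statement on $f_W$ is the case $l=L-1$.
\end{proof}

\section{The gradient does not vanish}

When $\eps=0$, all layers receive the same gradient up to a change of basis.
When $\eps>0$, we will see that the gradient performs a random walk from one layer to the next.
A change of the weights of limited size cannot flatten this walk on short blocks, so the walk cannot stay near zero.

We first check that its steps are nondegenerate.
For a continuous linear form $P$ on $C^1$ vector fields, let
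$$
\lambda(P)=\bbE\sum_BP[\cA_BQ_*v]^2,
$$
where $Q$ is Haar distributed and $B$ runs over an orthonormal basis of the skew-symmetric matrices.
For $O\in\Op$ we have $O_*\cA_B=\cA_{OBO^\top}O_*$, and hence $\lambda(P\circ O_*)=\lambda(P)$.

\begin{lemma}\label{lem:nondegenerate}
Let $K,\delta>0$ and let $\chi:S\to\bbR$ be smooth.
There is $\lambda_0>0$ such that $\lambda(P)\geq3\lambda_0$ for every $P$ of norm at most $K$ with $|P[\nabla\chi]|\geq\delta$.
\end{lemma}

\begin{proof}
These forms make up a compact metrizable set for the weak-$*$ topology.
On this set $\lambda$ is continuous, by dominated convergence.
It is therefore enough to exclude $\lambda(P)=0$.
In that case, by~\eqref{eq:push}, $Q\mapsto P[Q_*v]$ is constant on each of the two components of $\Op$.
The average of $Q_*v$ over each component is the gradient of a constant.
So $P[\nabla(\Phi\circ Q)]=0$ for all $Q$.
By density $P[\nabla\chi]=0$, a contradiction.
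\end{proof}

\begin{theorem}\label{th:gradient}
Let $K,\delta>0$ and let $\chi:S\to\bbR$ be smooth.
There are constants $c,C$, depending also on $K,\delta,\chi$, with the following property.
If $\beta\leq c$, then with probability at least $1-Ce^{-c/\beta}$, for every $K$-regular loss and every $W$ with $1+|W-W^0|/\rho\leq c(\eps L)^{3/2}$,
$$
\boxed{\ |\partial_{\nabla\chi}\ell(f_W)|\geq\delta\quad\Longrightarrow\quad|\psi|\geq\frac{c}{\rho+|W-W^0|}\ }
$$
\end{theorem}

\begin{proof}
Take $k=3$ and $\lambda_0$ as in Lemma~\ref{lem:nondegenerate}.
We will choose, in this order, a small $\theta\in(0,1)$, a large integer $q$, and small numbers $\kappa\leq\frac12$ and $\alpha\leq1/(q+1)$.
In Steps 3 and 4, the constants denoted by $C$ do not depend on these four parameters.

\emph{Step 1: scales.}
Let $r\in\{1,2,4,\dots\}$ be such that $m=\lfloor\alpha(\eps L)^2r^{-4/3}\rfloor\geq1$.
Put $N=(q+1)m$, $h=\eps\sqrt N$ and $M=\lfloor\theta/h\rfloor$.
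Then $h\leq\beta r^{-2/3}$.
For small $\beta$ we thus have $h\leq\kappa^2$ and $M\geq\theta/(2h)\geq\theta r^{2/3}/(2\beta)$.
Also $MN\leq\theta\sqrt N/\eps\leq\theta L$, so the first $M$ blocks fit in the network.
Finally,
\begin{equation}\label{eq:scales}
\frac MN\geq\frac{\theta\,r^2\rho^2}{2(\alpha(q+1))^{3/2}}\geq\frac{r^2\rho^2}{\kappa^2},\qquad
MNh^2\geq\frac\theta2\,\eps N^{3/2}\geq\frac c{r^2\rho^2},
\end{equation}
where the second inequality is our condition on $\alpha$.

\emph{Step 2: good blocks.}
For a block $\{l+1,\dots,l+N\}$, define
$$
\Delta_j=\frac1{\sqrt m}\sum_{i=j+1}^{j+m}v_{l+i}\quad(0\leq j<qm),\qquad
\hat\Gamma=\frac1{qm}\sum_j\Delta_j\otimes\Delta_j\in H\otimes H .
$$
The mean of $\hat\Gamma$ is $\Gamma=\bbE[v_1\otimes v_1]$.
By~\eqref{eq:pinelis}, $\bbE\|\Delta_j\|_H^4\leq C$.
Moreover $\Delta_j$ and $\Delta_{j'}$ are independent when $|j-j'|\geq m$.
Hence $\bbE\|\hat\Gamma-\Gamma\|^2\leq C/q$ in Hilbert--Schmidt norm, with $C$ independent of $q$.

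Call the block \emph{good} if $\|\hat\Gamma-\Gamma\|\leq A/\sqrt q$, if $a\leq Ah$, and if~\eqref{eq:firstorder} holds.
For a large constant $A$, independent of the four parameters, and for small $\beta$, this has probability at least $3/4$ by Lemma~\ref{lem:block}.
The blocks are independent.
By Hoeffding's inequality, with probability at least $1-Ce^{-cM}$, at least $M/2$ of the first $M$ blocks are good and the conclusion of Lemma~\ref{lem:window} holds.
We work on this event, which involves neither $W$ nor the loss.

Now let $|W-W^0|\leq r\rho$, and suppose that the form $P$ of~\eqref{eq:gradient} satisfies $|P[\nabla\chi]|\geq\delta$.
By~\eqref{eq:scales}, $\sum_iu_i^2\leq N|W-W^0|^2\leq\kappa^2M$.
So at least $M/4$ blocks are good and satisfy $u\leq2\kappa$.
Fix such a block, $\{l+1,\dots,l+N\}$.

\emph{Step 3: the error signal reaches the block.}
Let $P_l=P\circ(g_l)_*$.
By Lemma~\ref{lem:window}, $g_l=G\Pi_l$ with $\|G-\id\|_3\leq C\theta$.
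Thus $|P_l[w]|\leq C\|w\|_1$ and $\|G_*w-w\|_1\leq C\theta\|w\|_2$.
For small $\theta$ it follows that
$$
\lambda(P_l)=\lambda(P\circ G_*)\geq\lambda(P)-C\theta\geq2\lambda_0 .
$$
The forms $w\mapsto P_l[\cA_Bw]$ have norm at most $C$ on the vector fields in $H$.
Since the block is good, for large $q$ we get
\begin{equation}\label{eq:rough}
\frac1{qm}\sum_j\sum_BP_l[\cA_B\Delta_j]^2\geq\lambda(P_l)-\frac C{\sqrt q}\geq\lambda_0 .
\end{equation}

\emph{Step 4: the random walk.}
For small $\beta$, Lemma~\ref{lem:commute} applies to the block.
It gives $g_{l+j}=g_lG_jO_j$ for $0\leq j<N$, where $O_j=U_{l+1}\cdots U_{l+j}$.
Together with~\eqref{eq:firstorder}, it also gives
$$
\|G_j-\id\|_3\leq Ch,\qquad\Big\|G_j-\id-\eps\sum_{i\leq j}v_{l+i}\Big\|_3\leq Cau+h^{3/2}\leq C\kappa h .
$$
By~\eqref{eq:push} and~\eqref{eq:calculus}, for $|B|=1$,
$$
\Big\|(G_j)_*B-B-\eps\sum_{i\leq j}\cA_Bv_{l+i}\Big\|_1\leq C\kappa h+Ch^2\leq C\kappa h .
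$$
Let $J_j=O_j\psi_{l+j+1}O_j^\top$.
Equation~\eqref{eq:gradient} reads $\langle J_j,B\rangle=P_l[(G_j)_*B]$.
Therefore, for $0\leq j<qm$,
$$
\big|\langle J_{j+m}-J_j,B\rangle-\eps\sqrt m\,P_l[\cA_B\Delta_j]\big|\leq C\kappa h .
$$
Since $\eps\sqrt m=h/\sqrt{q+1}$, inequality~\eqref{eq:rough} gives, for small $\kappa$,
$$
\Big(\frac1{qm}\sum_{j<qm}|J_{j+m}-J_j|^2\Big)^{1/2}\geq h\sqrt{\frac{\lambda_0}{q+1}}-C\kappa h\geq\frac h2\sqrt{\frac{\lambda_0}{q+1}} .
$$

\emph{Step 5: summation.}
We have $\sum_{j<qm}|J_{j+m}-J_j|^2\leq4\sum_{j=1}^N|\psi_{l+j}|^2$.
So each of our $M/4$ blocks contributes at least $cNh^2$ to $|\psi|^2$.
By~\eqref{eq:scales}, $|\psi|\geq c/(r\rho)$.

The failure probabilities $C\exp(-cr^{2/3}/\beta)$ add up, over all $r$, to at most $Ce^{-c/\beta}$.
Given $W$, take the smallest dyadic $r\geq1+|W-W^0|/\rho$.
The restriction on $W$ in the statement ensures that $m\geq1$.
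\end{proof}

\section{Training and generalization}

Let $W^t$ be the iterates of gradient descent, $f_t=f_{W^t}$ and $\ell_t=\ell(f_t)$.
We stop when the loss reaches a plateau in logarithmic time.
Given a threshold $\zeta>0$, set
\begin{equation}\label{eq:stop}
t_0=\frac1{\eta\beta^2},\qquad\hat t=\min\Big\{t\geq0:\ \ell_t-\ell_{t+1}\leq\frac\zeta{t_0+t}\Big\}.
\end{equation}
The results below hold in the regime
\begin{equation}\label{eq:regime}
\eps L\geq C_*,\qquad\eps^2L\leq1/C_*,\qquad\eta\leq1/C_*,
\end{equation}
where $C_*$ depends on the task and the tolerance, but not on $L$, $\eps$, $\eta$ or the sample size.

\begin{theorem}\label{th:training}
Fix $K,\delta>0$, an order $k\geq3$ and finitely many smooth functions $\chi_j:S\to\bbR$.
For every small enough $\zeta$ there is $C_*$ such that, under~\eqref{eq:regime}, the following holds with probability at least $1-C_*e^{-1/(C_*\beta)}$, simultaneously for all $K$-regular losses.
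\begin{enumerate}
\item $\hat t\leq C_*t_0$ and $\ell_{\hat t}\leq\ell_0$.
\item $\|f_t\|_k\leq\exp\big(C(1+t/t_0)^{1/4}\big)$ for all $t\leq\hat t$, where $C$ depends only on $p$, $k$, $K$ and the activation.
\item $|\partial_{\nabla\chi_j}\ell(f_{\hat t})|<\delta$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Theorem~\ref{th:gradient} for each $\chi_j$.
We also work on the event of Theorem~\ref{th:smooth}, with a constant $r_0\leq1$ small enough to ensure $\|f_0-\id\|_1\leq\frac12$.
Then $\ell_0\leq K$.
For every integer $t\leq\hat t$,
$$
K\geq\ell_0-\ell_t\geq\sum_{t'<t}\frac\zeta{t_0+t'}\geq\zeta\log(1+t/t_0).
$$
Hence $1+\hat t/t_0\leq e^{K/\zeta}$, which proves the first claim.

Let $R=1+\sqrt{2Ke^{K/\zeta}}$.
On the ball $|W-W^0|\leq R\rho$, Theorem~\ref{th:smooth} gives $\|(g_l)_*B\|_2\leq A|B|$ for all $l$, with a constant $A$ depending on $R$.
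On this ball, \eqref{eq:gradient} gives $|\psi|\leq KA\sqrt L$.
By~\eqref{eq:telescope}, the second derivative of $\ell(f_W)$ along a geodesic $(e^{\tau B_l}U_l)_l$ is at most
$$
KA^2\Big(\sum_l|B_l|\Big)^2\leq KA^2L\sum_l|B_l|^2 .
$$
Take $\eta$ small enough that $\eta KA\leq1$ and $\eta KA^2\leq1$.
A step from a point with $|W^t-W^0|\leq(R-1)\rho$ then has length $\frac\eta L|\psi^t|\leq L^{-1/2}\leq\rho$, so it stays in the ball.
Since $\eta/L=\rho^2/t_0$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\ell_t-\ell_{t+1}\geq\frac{\rho^2}{2t_0}|\psi^t|^2 .
\end{equation}
Conversely, if $t\leq\hat t$ and~\eqref{eq:descent} holds at all earlier times, then by Cauchy--Schwarz
\begin{equation}\label{eq:distance}
|W^t-W^0|\leq\frac{\rho^2}{t_0}\sum_{t'<t}|\psi^{t'}|\leq\rho\sqrt{2Kt/t_0}\leq(R-1)\rho .
\end{equation}
By induction, \eqref{eq:descent} and~\eqref{eq:distance} hold for all $t\leq\hat t$.
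The second claim follows from~\eqref{eq:distance} and Theorem~\ref{th:smooth}.

At $t=\hat t$, equations~\eqref{eq:stop}, \eqref{eq:descent} and~\eqref{eq:distance} give
$$
\big(\rho+|W^t-W^0|\big)\,|\psi^t|\leq\Big(1+\sqrt{2Kt/t_0}\Big)\sqrt{\frac{2\zeta}{1+t/t_0}}\leq\sqrt{2\zeta(1+2K)} .
$$
The constants $c$ of Theorem~\ref{th:gradient} do not depend on $\zeta$, so the right-hand side is below all of them when $\zeta$ is small.
For large $C_*$ we also have $R\leq c(\eps L)^{3/2}$.
Theorem~\ref{th:gradient} then gives the third claim.
\end{proof}

\paragraph{Regression}
Let $(x,y)$ have an arbitrary law, with $x$ in the unit sphere of $\bbR^d$, $d\geq2$, and $|y|\leq1$.
Let $y^*(x)=\bbE[y\mid x]$, and let $(x_i,y_i)_{i\leq n}$ be independent samples.
We take $p=d+1$, identify $x$ with the point $(x,0)$ of the equator of $S$, and write $e$ for the last basis vector.

The network is trained to keep its input and to write the label, at a small scale $s$, in the free coordinate:
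$$
\ell^{(n)}(f)=\frac1{2n}\sum_{i=1}^n|f(x_i)-x_i-sy_ie|^2 .
$$
Such graph embeddings are standard in the approximation theory of invertible networks~\cite{zhang}.
Here the embedding also keeps training from mixing up distant inputs.
The prediction $\hat y(x)$ is $\langle e,f_{\hat t}(x)\rangle/s$, clipped to $[-1,1]$.

\begin{theorem}\label{th:bayes}
For every law of $(x,y)$ as above and every $\delta>0$, there are $s,\zeta>0$ and $C_*$ such that, for all $n$ and all $L,\eps,\eta$ satisfying~\eqref{eq:regime}, gradient descent with the loss $\ell^{(n)}$ has the following property.
With probability at least $1-C_*e^{-n/C_*}-C_*e^{-1/(C_*\beta)}$, it stops within $C_*/(\eta\beta^2)$ steps, and
$$
\boxed{\ \bbE_{x,y}\big(\hat y(x)-y\big)^2\leq\bbE_{x,y}\big(y^*(x)-y\big)^2+\delta\ }
$$
\end{theorem}

\begin{proof}
Expectations are over a fresh pair $(x,y)$.
We must show that $\bbE(\hat y(x)-y^*(x))^2\leq\delta$.

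Choose a smooth $\bar y:S\to[-1,1]$ with $\bbE|\bar y(x)-y^*(x)|\leq\delta/20$.
Choose a smooth nondecreasing $\xi:\bbR\to[-3,3]$ with $\xi(t)=t$ on $[-2,2]$, and let $\Xi$ be a primitive of $\xi$.
The constants in $O(\cdot)$ below depend only on $\bar y$.
For $s\in(0,1)$, to be fixed at the end, define
$$
\chi(z)=s^2\,\Xi\big(\langle e,z\rangle/s-\bar y(z)\big).
$$
Apply Theorem~\ref{th:training} with $K=5$, $k=3$, this function $\chi$ and the tolerance $s^3$.
Theorem~\ref{th:smooth} with a small $r_0$ allows us to assume also that $\|f_0-\id\|_0\leq s/3$, so that $\ell^{(n)}(f_0)\leq s^2$.
The trained network $f=f_{\hat t}$ then satisfies
$$
\|f\|_1\leq A,\qquad\ell^{(n)}(f)\leq s^2,\qquad|\partial_{\nabla\chi}\ell^{(n)}(f)|\leq s^3,
$$
where $A$ does not depend on $L$, $\eps$, $\eta$ or $n$.

\emph{From the sample to the population.}
Let $\ell(f)=\frac12\bbE|f(x)-x-sye|^2$.
The set of maps with $\|f\|_1\leq A$ is totally bounded in the uniform norm.
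Both $\ell^{(n)}(f)$ and $\partial_{\nabla\chi}\ell^{(n)}(f)$ are sample averages of bounded functions that are Lipschitz in $f(x_i)$.
Apply Hoeffding's inequality on a finite net.
With probability at least $1-C_*e^{-n/C_*}$, both averages are within $s^3$ of their means, uniformly on this set.
Therefore
\begin{equation}\label{eq:population}
\ell(f)\leq2s^2,\qquad|\partial_{\nabla\chi}\ell(f)|\leq2s^3 .
\end{equation}

\emph{From stationarity to accuracy.}
Write $z=f(x)$, $u=\langle e,z\rangle/s$ and $\omega=u-\bar y(z)$.
The first bound in~\eqref{eq:population} gives $\bbE|z-x|^2\leq10s^2$.
Since $x\perp e$, we have $|su|\leq|z-x|$.
Moreover,
$$
\nabla\chi(z)=s\,\xi(\omega)\big(e-su\,z-s\nabla\bar y(z)\big).
$$
The last two terms in the bracket, and the vector $z-x-sye$, are $O(s)$ in $L^2$.
Hence
$$
\partial_{\nabla\chi}\ell(f)=\bbE\langle z-x-sye,\nabla\chi(z)\rangle=s^2\,\bbE\big[\xi(\omega)(u-y)\big]+O(s^3).
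$$
By~\eqref{eq:population}, $\bbE[\xi(\omega)(u-y)]=O(s)$.
As $\omega$ is a function of $x$, we may replace $y$ by $y^*(x)$ in this expectation.
We also have $\bbE|\bar y(z)-y^*(x)|\leq\delta/20+O(s)$.
It follows that
$$
\bbE[\xi(\omega)\,\omega]\leq3\delta/20+O(s).
$$
Now $\xi(\omega)\omega\geq\min(\omega^2,4)\geq(\hat y(x)-\bar y(z))^2$, because $\hat y(x)$ is the clipping of $u$ and $|\bar y|\leq1$.
Thus
$$
\bbE(\hat y(x)-y^*(x))^2\leq2\,\bbE(\hat y(x)-\bar y(z))^2+4\,\bbE|\bar y(z)-y^*(x)|\leq\delta/2+O(s).
$$
It remains to fix $s$ small enough, in terms of $\bar y$ and $\delta$ only.
\end{proof}

In particular, fix a small $\beta$ and take $\eps=\sqrt{\beta/L}$.
Then \textbf{the same sample size, step size and budget of iterations suffice for every large depth $L$}.

\paragraph{The bias comes from the algorithm}
In the same regime, the architecture can overfit any sample with distinct inputs.
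Indeed, a continuous linear form that is nonnegative on all the fields $Q_*v$ vanishes on them, since their mean is zero.
By Hahn--Banach, their positive combinations are $C^1$-dense among smooth gradient fields.
The time-one flow of such a combination is approximated by $O(1/\eps)$ Euler steps $Q\sigma Q^\top$.
The remaining layers can be drawn at random, and their product is then close to the identity by Lemma~\ref{lem:block}.

So, as $\eps L\to\infty$ and $\beta\to0$, the networks approximate $e^{\nabla\chi}$ uniformly, for every smooth $\chi$.
Take $\chi$ supported in thin tubes around meridian arcs through the $x_i$.
This yields networks that fit the labels to any accuracy and predict nearly $0$ outside small neighborhoods of the sample.
Theorem~\ref{th:bayes} therefore cannot follow from a capacity bound on the architecture.

\paragraph{Deformations of order one}
Theorem~\ref{th:training} does not need the target to be close to the identity.
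Let $\pi$ be the uniform measure on $S$, and let $\nu=e^{-V}\pi$ be any probability measure with $V$ smooth.
Write $f_\#\pi$ for the law of $f(x)$ when $x\sim\pi$.
The usual objective for training a network to sample from $\nu$ is
$$
\ell(f)=\mathrm{KL}(f_\#\pi\,\|\,\nu)=\bbE_{x\sim\pi}\big[V(f(x))-\log|\det Df(x)|\big].
$$

\begin{corollary}\label{cor:flow}
For every $\delta>0$ there are $\zeta$ and $C_*$ such that, under~\eqref{eq:regime} and with probability at least $1-C_*e^{-1/(C_*\beta)}$, gradient descent with this loss stops within $C_*t_0$ steps, and the Wasserstein-$1$ distance between $(f_{\hat t})_\#\pi$ and $\nu$ is at most $\delta$.
\end{corollary}

\begin{proof}
As in~\cite{liu}, $\partial_w\ell(f)=\int(\langle\nabla V,w\rangle-\operatorname{div}w)\,d(f_\#\pi)$.
So $\ell$ is $K$-regular for some $K$ depending on $V$.
Choose finitely many smooth functions $\xi_j$ such that every $1$-Lipschitz function is uniformly within $\delta/3$ of one of them, up to an additive constant.
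The operator $\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle$ is elliptic and self-adjoint in $L^2(\nu)$, and its kernel consists of the constants.
So there are smooth solutions of $\Delta\chi_j-\langle\nabla V,\nabla\chi_j\rangle=\xi_j-\int\xi_j\,d\nu$.
They satisfy $\partial_{\nabla\chi_j}\ell(f)=\int\xi_j\,d\nu-\int\xi_j\,d(f_\#\pi)$.
Theorem~\ref{th:training} with tolerance $\delta/3$ and Kantorovich duality conclude the proof.
\end{proof}

This example also shows that the scales $\rho$ and $t_0$ are sharp up to constants.
Orthogonal maps preserve $\pi$.
So if $\nu\neq\pi$, Theorem~\ref{th:smooth} and~\eqref{eq:distance} show that, for small $\beta$ and with high probability, the network cannot approach $\nu$ before it has travelled a distance of order $\rho$ and taken of order $t_0$ steps.

\section*{Conclusion}

With an activation between orthogonal layers, depth creates unbounded capacity, but early-stopped gradient descent uses only a bounded part of it.
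For $1/L\ll\eps\ll1/\sqrt L$, depth enters our bounds on smoothness and risk only through the time scale $t_0=1/(\eta\eps^4L^2)$ and the probability of a bad initialization.

The result has three limitations.
The constants come from a compactness argument followed by exponentials, so Theorem~\ref{th:bayes} gives no useful rate in $\delta$.
The regression loss asks the network to keep its input; for a loss on the label alone, we prove only the smoothness and stationarity of Theorem~\ref{th:training}.
Finally, the proofs do not cover an activation of fixed strength as $L\to\infty$.

\end{document}
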